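# The Planning Spectrum on Tree-Automatic Preorders: Eliminating Game Quantifiers from Monadic Second-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The path quantifiers of Pistore and Vardi measure how well a plan achieves a goal by a game, in which a hostile and a friendly player take turns extending a finite execution. The rules use only the fact that extension is a preorder. The same games can therefore be played on partial environments, or on the configurations of a rewriting system, where the players build a tree rather than a path.

In this paper we consider all preorders on finite labelled trees that are definable, with arbitrary parameters, in monadic second-order logic (MSO) over the infinite binary tree. A goal is an MSO formula with a predicate for the ideal generated by the play. We prove that, for every finite or infinite order of turns, the game is determined and its winner is effectively definable in MSO. Hence MSO remains decidable when these games are added as quantifiers and nested freely. The main step is to define in MSO the Baire category relative to any definable closed set of trees. The logic becomes undecidable if moves need not be transitive, and also if positions may be infinite.

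We apply the result to planning against almost all environments that satisfy an MSO assumption, and to infinite-state domains with tree-automatic reachability. For instance, it is decidable whether the generic execution of a ground tree rewriting system converges to a tree in a given regular language.

## 1. Introduction

A plan for a nondeterministic domain has many executions, and a goal must say which of them have to succeed. Pistore and Vardi (2007) express this by a game. A word over $\{\mathcal A,\mathcal E\}$ fixes the order in which a hostile player A and a friendly player E extend a finite execution, and E has to make the resulting path satisfy a temporal formula. The words $\mathcal A$ and $\mathcal E$ give strong and weak planning. Up to equivalence there are eight words, and planning is decidable for each. The word $(\mathcal{AE})^\omega$ gives the Banach–Mazur game, which E wins when the failing executions are negligible in the sense of Baire category.

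Their algorithm relies on the players building a single path. A position is then a node of the execution tree, and a strategy can be recorded by marking nodes. The games themselves make sense whenever the moves form a preorder. The players may build a whole environment, including its responses to actions that the plan never takes. They may also rewrite a tree of processes, whose limit has to satisfy a specification. In these cases a position is a finite tree. A strategy is a function on finite trees, and monadic second-order logic (MSO) cannot quantify over such objects.

The simplest game of this kind lets the players fill in the labels of a tree freely. Mio, Skrzypczak, and Michalewski (2018) define its winner in MSO for goals recognized by game automata, and leave the case of arbitrary MSO goals open. In that game, choices in different subtrees are independent, and no choice is ever revised. An assumption on the environment can destroy the first property, and rewriting destroys the second.

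In this paper we show that neither property is needed. Take any MSO-definable preorder on finite trees, and any goal written in MSO with a predicate for the ideal generated by the play. Then the winner is effectively MSO-definable, for every order of turns (Theorem 3). The preorder and the goal may have free set variables, so the game quantifiers can be nested with each other and with quantifiers over plans. We also show that transitivity and finiteness of positions are both necessary for decidability (Theorem 15).

The proof has two parts. First, we show that a definable set which is comeager in a definable closed set always has a *local* witness, assembled from finite patterns attached to single nodes. This witness fits into a marking of the tree. Second, we associate with each preorder a definable closed set whose generic points describe the generic plays.

The rest of the paper is organized as follows. Section 2 recalls the background. Section 3 defines the games and states the main theorem. Sections 4 and 5 contain the two parts of the proof. Section 6 treats environment assumptions and infinite-state domains, and Section 7 discusses related work.

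## 2. Preliminaries

### 2.1 Trees and Logic

Let $T=\{0,1\}^*$, with prefix order $\preceq$ and root $\epsilon$, and let $T_v=\{u: v\preceq u\}$. A *labelling* is a map from $T$ to a finite alphabet. We write $\Omega=\Gamma^T$ for the labellings over the alphabet $\Gamma$ under discussion.

We interpret MSO over $T$ with its two successor relations. Variables may range over labellings, which are coded by tuples of sets. Finiteness of a set is expressible. All parameters are collected in one labelling $Y:T\to\Sigma$. When we say that a constructed object is *definable*, we mean that its defining MSO formula can be computed from the given formulas and is the same for all values of $Y$.

**Definition 1 (pattern).** A *pattern at $v$* is a map $f$ from a finite subset of $T_v$ to $\Gamma$ whose domain contains, with each node $u$, all nodes from $v$ to $u$. Its *exits* are the minimal nodes of $T_v\setminus\operatorname{dom}f$. We put $[f]=\{X\in\Omega: f\subseteq X\}$. A *root pattern* is a pattern at $\epsilon$.

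A pattern at $v$ has finitely many exits, and each branch through $v$ contains exactly one. The empty pattern at $v$ has the exit $v$.

The sets $[f]$ generate a compact metrizable topology on $\Omega$. A subset of a space is *meager* if it is a countable union of nowhere dense sets. For $K\subseteq\Omega$, a set $S$ is *comeager in $K$* if $K\setminus S$ is meager in the subspace $K$. If $K$ is closed, such a set meets every nonempty open subset of $K$, by Baire's theorem.

### 2.2 Automata Theory

A parity tree automaton has a finite set $Q$ of states, an initial state, transitions $\delta\subseteq Q\times(\Sigma\times\Gamma)\times Q\times Q$, and priorities $\beta:Q\to\{0,\dots,d\}$. A run is accepting if, on each branch, the least priority that occurs infinitely often is even.

**Theorem 1** (Rabin, 1969; see Thomas, 1997). *Every MSO formula can be effectively translated into an equivalent parity tree automaton, and conversely. Satisfiability is decidable, and every satisfiable formula has a computable finite-state solution.*

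Fix $Y$ and an automaton. A *region* is a map $Z:T\to2^Q$, and regions are ordered by pointwise inclusion. For $X\in\Omega$, let $\mathrm{Acc}^X(v)$ be the set of states from which the subtree of $(Y,X)$ at $v$ is accepted. Define
$$\Delta^X(Z)(v)=\{s:\ (s,(Y(v),X(v)),s',s'')\in\delta\text{ for some }s'\in Z(v0),\ s''\in Z(v1)\},$$
$$\langle Z_0,\dots,Z_d\rangle(v)=\{s: s\in Z_{\beta(s)}(v)\}.$$
Omitting the superscript $X$, put $\Phi_{d+1}(Z_0,\dots,Z_d)=\Delta\langle Z_0,\dots,Z_d\rangle$. For $j\le d$, let $\Phi_j(Z_0,\dots,Z_{j-1})$ be the greatest (for even $j$) or least (for odd $j$) fixed point of $Z\mapsto\Phi_{j+1}(Z_0,\dots,Z_{j-1},Z)$.

**Theorem 2** (Niwiński, 1988; see Arnold & Niwiński, 2001). *$\mathrm{Acc}^X=\Phi_0^X$ for every $X$.*

Unfolding the fixed points, by downward induction on $j$, gives
$$Z=\Phi_j(Z_0,\dots,Z_{j-1})\quad\Longrightarrow\quad Z=\Delta\langle Z_0,\dots,Z_{j-1},Z,\dots,Z\rangle. \tag{1}$$

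## 3. A Logic of Game Quantifiers

A *finite tree* is a labelling that carries a distinguished blank letter at all but finitely many nodes.

**Definition 2 (arena).** An *arena* is a set $P$ of finite trees, called *positions*, with a preorder $\sqsubseteq$. We read $p\sqsubseteq q$ as "$q$ extends $p$". An *ideal* is a nonempty, downward closed set of positions in which any two elements have a common extension.

The arenas definable without parameters are the tree-automatic preorders. Since $P$ is countable, the ideals are exactly the downward closures of chains $p_0\sqsubseteq p_1\sqsubseteq\cdots$.

**Definition 3 (game).** Let $\alpha=\alpha_0\alpha_1\cdots\in\{\mathcal A,\mathcal E\}^\omega$. The game $\alpha$ starts at a position $p_0$. In turn $n$, the player named by $\alpha_n$ chooses $p_{n+1}\sqsupseteq p_n$, knowing all earlier moves. The *outcome* is the ideal
$$G=\{p: p\sqsubseteq p_n\text{ for some }n\}.$$
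A *goal* is a set of ideals, and E wins the play if the outcome belongs to it. A nonempty finite word $\alpha$ stands for the infinite word obtained by repeating its last letter.

Consecutive turns of one player can be merged by transitivity, and split by reflexivity. So it suffices to consider finite words, $(\mathcal{AE})^\omega$, and $(\mathcal{EA})^\omega$.

**Example 1.** Let the positions be the nodes of an execution tree, ordered by $\preceq$. Let the goal say that every infinite path containing $G$ satisfies a given LTL formula. These are the games of Pistore and Vardi, including their convention for plays that stop growing.

**Example 2.** Each node of $T$ is a room, labelled open or blocked. Let $K$ consist of the labellings in which some branch is entirely open. The positions are the root patterns that extend to members of $K$, ordered by inclusion. The set $K$ is closed and nowhere dense, so category in $\Omega$ says nothing about its subsets. Choices in different subtrees are dependent, since blocking one route may oblige the players to keep another open.

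**Example 3.** A ground tree rewriting system has finitely many rules, each replacing one given finite subtree by another. Its reachability relation is effectively tree-automatic (Dauchet & Tison, 1990), and so is an arena. A move may erase what earlier moves have built.

**Definition 4 ($\mathcal{AE}$-MSO).** The logic $\mathcal{AE}$-MSO extends MSO by formulas
$$\alpha\,G[\rho,p_0].\ \varphi .$$
Here $\rho(p,q)$ and $\varphi$ are $\mathcal{AE}$-MSO formulas, and $\varphi$ may use a new predicate $G$ on finite trees. The formula holds if $\rho$ defines a preorder on the finite trees $p$ with $\rho(p,p)$, the tree $p_0$ is one of them, and E wins the game $\alpha$ from $p_0$ with goal $\{G:\varphi\}$. Both $\rho$ and $\varphi$ may use further variables, as well as predicates bound by outer game quantifiers.

We can now state the main result.

**Theorem 3.** *Every $\mathcal{AE}$-MSO formula without free predicates $G$, possibly with free set variables, can be effectively translated into an equivalent MSO formula. In particular, $\mathcal{AE}$-MSO is decidable over the infinite binary tree. Moreover, every game whose arena is definable and whose goal is given by an MSO formula with the predicate $G$ is determined.*

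## 4. Category in a Definable Closed Set

This section proves the following theorem.

**Theorem 4.** *Let $K,S\subseteq\Omega$ be definable, with $K$ closed.*

1. *Either $S$ is comeager in $K$, or $\Omega\setminus S$ is comeager in a nonempty set $K\cap[f]$, for some root pattern $f$.*
2. *The property "$S$ is comeager in $K$" is definable.*

### 4.1 Types

We first isolate the finite amount of information through which a subtree affects membership in $K$. Fix an automaton for $K$. In this subsection, $\mathrm{Acc}$ and $\Delta$ refer to it.

**Definition 5 (type).** The *type* $\tau^X(v)$ is the set of states $s$ such that every pattern at $v$ contained in $X$ is also contained in some $X'$ with $s\in\mathrm{Acc}^{X'}(v)$. For a pattern $f$ at $v$, put
$$[f,h]=\{X\in[f]:\tau^X(v)=h\}.$$
A set $h$ is *possible at $v$* if it is the type at $v$ of some $X\in\Omega$.

Types are definable, and have the following properties.

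**Lemma 5.**

1. *$\tau^X(v)$ depends only on $v$ and the restriction of $X$ to $T_v$, and $\tau^X=\Delta^X(\tau^X)$.*
2. *For all $X$ and $v$ there is a pattern $f\subseteq X$ at $v$ with $\tau^{X'}(v)\subseteq\tau^X(v)$ for all $X'\in[f]$.*
3. *$X\in K$ if and only if $\tau^X(\epsilon)$ contains the initial state.*

**Proof.** 1. The first claim is immediate. Suppose a transition at $v$ leads from $s$ to states in the types of the two children. Then each pattern of $X$ at $v$ can be completed separately in the two subtrees, so $s\in\tau^X(v)$. Conversely, let $s\in\tau^X(v)$. For each $n\ge1$, the first $n$ levels of $X$ in $T_v$ have a completion accepted from $s$. Some transition is used at $v$ for infinitely many $n$, and its target states belong to the types of the children.

2\. For each $s\notin\tau^X(v)$, take a pattern that witnesses this. Let $f$ be the union of these patterns.

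3\. The condition says that $X$ lies in the closure of $K$. ∎

To *graft* $X'$ into $X$ at $v$ is to replace the restriction of $X$ to $T_v$ by that of $X'$. We do this only when $\tau^{X'}(v)=\tau^X(v)$. By Lemma 5, it then preserves the types at $v$ and outside $T_v$, as well as membership in $K$.

**Definition 6 (stable labelling).** A labelling $X\in K$ is *stable* if, for every $v$, the map $X'\mapsto\tau^{X'}(v)$ is constant on a neighbourhood of $X$ in $K$.

Stability is definable. In Example 2, with the natural automaton, the type records whether an open branch starts at the node. A labelling with two open branches is not stable, because either branch can be blocked arbitrarily far from the root.

**Lemma 6.**

1. *The stable labellings are comeager in $K$.*
2. *If $X$ is stable and $u\preceq v$, there is a pattern $f\subseteq X$ at $u$ such that $\tau^{X'}(v)=\tau^X(v)$ for all $X'\in[f,\tau^X(u)]$.*

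**Proof.** 1. Fix $v$. In a nonempty open subset of $K$, choose $X$ with $|\tau^X(v)|$ minimal. By Lemma 5(2), the type at $v$ is constant near $X$ in $K$. So the requirement for $v$ holds on a dense open set, and there are countably many $v$.

2\. Take a root pattern $g\subseteq X$ such that the type at $v$ is constant on $K\cap[g]$, and let $f$ be the restriction of $g$ to $T_u$. Grafting any $X'\in[f,\tau^X(u)]$ into $X$ at $u$ gives a member of $K\cap[g]$. Its type at $v$ is $\tau^{X'}(v)$, which therefore equals $\tau^X(v)$. ∎

### 4.2 Local Strategies

**Definition 7 (local strategy).** A *local strategy* $\xi$ gives, for each $v$ and each $h$ possible at $v$, a pattern $\xi_{v,h}$ at $v$ with $[\xi_{v,h},h]\neq\emptyset$. A labelling $X$ *obeys $\xi$ at $v$* if $\xi_{v,\tau^X(v)}\subseteq X$. We write $\mathrm{Fair}(\xi)$ for the set of stable labellings that obey $\xi$ at infinitely many nodes of every branch. Sets of this form are *fair sets*.

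A finite pattern need not determine the types at its exits. The next lemma shows that obedience can nevertheless be enforced at all exits together.

**Lemma 7.** *Let $\xi$ be a local strategy, and let $f$ be a pattern at $u$ with $[f,h]\ne\emptyset$. There is a pattern $f'\supseteq f$ at $u$ such that $[f',h]\neq\emptyset$ and every member of $[f',h]$ obeys $\xi$ at all exits of $f$.*

**Proof.** Choose $X\in[f,h]$ minimizing $\sum_v|\tau^X(v)|$, where $v$ ranges over the exits of $f$, and put $h_v=\tau^X(v)$. At each exit $v$, graft a member of $[\xi_{v,h_v},h_v]$. The result $X^*$ lies in $[f,h]$ and has the same types at the exits.

Let $f'\subseteq X^*$ contain $f$, the patterns $\xi_{v,h_v}$, and the patterns that Lemma 5(2) gives for $X^*$ at the exits. If $X'\in[f',h]$, then $\tau^{X'}(v)\subseteq h_v$ at each exit. By minimality all these inclusions are equalities. Hence $X'$ obeys $\xi$ at each exit. ∎

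**Lemma 8.**

1. *Let $W\subseteq T$ meet every branch infinitely often. The labellings that obey $\xi$ at infinitely many nodes of $W$ on every branch are comeager in $K$. In particular, fair sets are comeager in $K$.*
2. *Every countable intersection of fair sets contains a fair set.*

**Proof.** 1. Fix $n$ and a nonempty open subset of $K$. Choose a stable $X$ in it, and put $h=\tau^X(\epsilon)$. Take a root pattern $f\subseteq X$ so large that $K\cap[f]$ lies in the open set and has constant root type. By König's lemma we can also arrange that all exits of $f$ belong to $W$ and have depth at least $n$.

By Lemma 5(3), $K\cap[f']=[f',h]$ for all root patterns $f'\supseteq f$. So Lemma 7 gives a smaller nonempty open set whose members obey $\xi$, on every branch, at a node of $W$ of depth at least $n$. This property therefore holds on a dense open set, for each $n$. For fair sets, take $W=T$ and use Lemma 6(1).

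2\. Let $\xi^0,\xi^1,\dots$ be local strategies, and let $h$ be possible at $v$. Start with the empty pattern at $v$, and apply Lemma 7 successively for $\xi^0,\dots,\xi^{|v|}$. Call the result $\eta_{v,h}$. If $X$ obeys $\eta$ at $v$ and $i\le|v|$, then every branch through $v$ has a node in $T_v$ at which $X$ obeys $\xi^i$. Thus $\mathrm{Fair}(\eta)\subseteq\mathrm{Fair}(\xi^i)$ for all $i$. ∎

### 4.3 Fixed Points

From now on $Q$, $\Delta$, $\Phi_j$, and $\mathrm{Acc}$ refer to an automaton for $S$. Types keep their meaning. We show that acceptance is decided by finite patterns on some fair set.

**Definition 8 (tame field).** A *field* $Z$ assigns a region $Z^X$ to each $X\in K$. Let $X\in R\subseteq K$. A pattern $f\subseteq X$ at $v$ *decides $Z$ for $X$ on $R$* if
$$Z^{X'}(v)=Z^X(v)\quad\text{for all }X'\in R\cap[f,\tau^X(v)].$$
The field is *tame on $R$* if such a pattern exists for all $X\in R$ and all $v$. It is *tame* if it is tame on some fair set.

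A deciding pattern remains deciding when it is enlarged within $X$, or when $R$ shrinks. By Lemma 8(2), countably many tame fields are tame on a common fair set. Operations on fields, and comparisons between fields, are taken separately for each $X\in K$.

**Lemma 9.** *Constant fields are tame, and tame fields are closed under finite union, finite intersection, $\langle\cdots\rangle$, and $\Delta$.*

**Proof.** Only $\Delta$ needs an argument. Given $X$ and $v$, take a pattern of $X$ at $v$ that contains $v$, patterns deciding $Z$ at both children, and the patterns of Lemma 6(2) for $(v,v0)$ and $(v,v1)$. Together with the type at $v$, it fixes the types at the children. It therefore fixes the values of $Z$ at the children, and hence $\Delta(Z)(v)$. ∎

Call a tuple of fields $(Z_0,\dots,Z_{j-1})$, with $j\le d+1$, *coherent* if
$$Z_i=\Delta\langle Z_0,\dots,Z_{i-1},Z_i,\dots,Z_i\rangle\quad\text{for all }i<j.$$
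The value of a coherent tuple at $v$ is determined by $v$, $X(v)$, and its values at the children of $v$. This is what allows us to pass to limits.

**Lemma 10.** *Let $U$ be the pointwise limit of an increasing or decreasing sequence of tame fields $U_0,U_1,\dots$. If $Z_0,\dots,Z_{j-1}$ are tame and $(Z_0,\dots,Z_{j-1},U)$ is coherent, then $U$ is tame.*

**Proof.** We treat an increasing sequence. For a decreasing one, reverse the inclusions and minimize instead of maximizing. Let $R$ be a fair set on which all $Z_i$ and $U_n$ are tame.

We define a local strategy $\xi$. Suppose some $X\in R$ has type $h$ at $v$, and let $f$ be a pattern at $v$ deciding all the $Z_i$ for $X$. Choose $X^*\in R\cap[f,h]$ with $|U^{X^*}(v)|$ maximal, and then $n$ with $U_n^{X^*}(v)=U^{X^*}(v)$. Let $\xi_{v,h}\supseteq f$ decide $U_n$ for $X^*$. For every $X'\in R\cap[\xi_{v,h},h]$ we have
$$U^{X'}(v)\supseteq U_n^{X'}(v)=U^{X^*}(v),$$
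and maximality gives equality. So the whole tuple $(Z_0,\dots,Z_{j-1},U)$ has a constant value at $v$ on $R\cap[\xi_{v,h},h]$. For the remaining possible pairs $(v,h)$, let $\xi_{v,h}$ be empty.

Let $R'\subseteq R\cap\mathrm{Fair}(\xi)$ be a fair set, and fix $X\in R'$ and $u\in T$. Let $B$ consist of the minimal nodes of $T_u$ at which $X$ obeys $\xi$. Every branch through $u$ meets $B$, so $B$ is finite by König's lemma. Take a pattern $g\subseteq X$ at $u$ that contains, for each $v\in B$:

- the nodes from $u$ to $v$;
- the pattern $\xi_{v,\tau^X(v)}$;
- the pattern of Lemma 6(2) for $(u,v)$.

Let $X'\in R'\cap[g,\tau^X(u)]$. At each node of $B$, the labellings $X$ and $X'$ have the same type and both obey $\xi$. Hence the tuple has the same value there for both. By coherence, it also has the same value at $u$. Thus $g$ decides $U$ for $X$ on $R'$. ∎

The usual approximants of a nested fixed point need not be coherent. In the next proof we restore coherence after each step.

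**Lemma 11.** *For every coherent tuple of tame fields $(Z_0,\dots,Z_{j-1})$, the field $\Phi_j(Z_0,\dots,Z_{j-1})$ is tame. In particular, $\mathrm{Acc}$ is tame.*

**Proof.** We use downward induction on $j$. The case $j=d+1$ follows from Lemma 9. Let $j\le d$ be odd, and write
$$F(U)=\Phi_{j+1}(Z_0,\dots,Z_{j-1},U),\qquad H(U)=\Delta\langle Z_0,\dots,Z_{j-1},U,\dots,U\rangle .$$
We must show that the least fixed point $M$ of $F$ is tame. By (1), $H(M)=M$. The operator $H$ is monotone. It commutes with limits of monotone sequences, because its value at a node depends on only two values in the finite set $2^Q$.

Call $U$ *admissible* if it is tame, $H(U)=U$, and $U\subseteq M$. Suppose $V$ is tame, $V\subseteq H(V)$, and $V\subseteq M$. Then
$$V^{\uparrow}=\bigcup_n H^n(V)$$
is a fixed point of $H$ below $M$. It is tame by Lemmas 9 and 10, and hence admissible.

We construct an increasing sequence of admissible fields $U_\gamma$, indexed by the countable ordinals.

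- Put $U_0=\emptyset^\uparrow$.
- Given $U_\gamma$, put $V=U_\gamma\cup F(U_\gamma)$. It is tame by the induction hypothesis, and $V\subseteq M$. We have $U_\gamma=H(U_\gamma)\subseteq H(V)$. By (1),
$$F(U_\gamma)=\Delta\langle Z_0,\dots,Z_{j-1},U_\gamma,F(U_\gamma),\dots,F(U_\gamma)\rangle\subseteq H(V).$$
So we may put $U_{\gamma+1}=V^\uparrow$.
- At a limit ordinal, take the union. It is the limit along a cofinal sequence of length $\omega$, so it is admissible by Lemma 10.

It remains to show that the sequence stops on a fair set. Let $I_\gamma$ consist of the tuples $(v,f,h,s)$, with $f$ a pattern at $v$, for which there is a fair set $R$ such that $s\in U_\gamma^X(v)$ for all $X\in R\cap[f,h]$. The sets $I_\gamma$ increase inside a fixed countable set. Hence $I_\gamma=I_{\gamma+1}$ for some countable $\gamma$.

Choose a witnessing fair set for each tuple in $I_\gamma$. By Lemma 8(2), there is a fair set $R$ inside all of them on which $U_\gamma$ and $U_{\gamma+1}$ are tame. Let $X\in R$ and $s\in U_{\gamma+1}^X(v)$. A deciding pattern $f$ gives $(v,f,\tau^X(v),s)\in I_{\gamma+1}=I_\gamma$, so $s\in U_\gamma^X(v)$.

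Thus $F(U_\gamma)\subseteq U_{\gamma+1}=U_\gamma$ on $R$. By the Knaster–Tarski theorem, $M\subseteq U_\gamma$ on $R$. So $M=U_\gamma$ on $R$, and $M$ is tame.

For even $j$ the argument is dual. Reverse the inclusions between fields, use intersections, start from the constant field $Q$, and record $s\notin U^X_\gamma(v)$ in $I_\gamma$. The last claim of the lemma is the case $j=0$, by Theorem 2. ∎

### 4.4 Markings

The patterns of a local strategy overlap, so they cannot be stored directly in finitely many labellings. We keep only those that start on a sparse sequence of levels.

**Definition 9 (marking).** Let $W\subseteq T$ meet every branch infinitely often. The *block* of $v\in W$ is the finite set of nodes $u\succeq v$ such that no $w\in W$ satisfies $v\prec w\preceq u$. A *marking* consists of such a set $W$ and a labelling $L_h\in\Omega$ for each type $h$, subject to the following condition: if $v\in W$ and $h$ is possible at $v$, then the restriction $f$ of $L_h$ to the block of $v$ satisfies $[f,h]\neq\emptyset$. A labelling $X$ *follows* the marking at $v\in W$ if it agrees with $L_{\tau^X(v)}$ on the block of $v$.

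**Proof of Theorem 4.** By Lemma 11, $\mathrm{Acc}$ is tame on some $R=\mathrm{Fair}(\xi)$. Members of $R$ are stable. So each $X\in R$ contains a root pattern $f$ such that membership in $S$ is constant on $R\cap[f]$.

If $R\subseteq S$, then $S$ is comeager in $K$. Otherwise, applying the last observation to some $X\in R\setminus S$ shows that $\Omega\setminus S$ is comeager in a nonempty set $K\cap[f]$. This proves item 1. By Baire's theorem, it also shows that $S$ is comeager in $K$ only if $R\subseteq S$.

For item 2, we claim that $S$ is comeager in $K$ if and only if the following MSO statement holds:

> There is a marking such that $S$ contains every stable labelling that follows the marking infinitely often on every branch.

A marking determines a local strategy, given by its blocks at the nodes of $W$ and by empty patterns elsewhere. So the statement implies that $S$ is comeager, by Lemmas 6(1) and 8(1).

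Conversely, suppose $\mathrm{Fair}(\xi)\subseteq S$. Choose $0=n_0<n_1<\cdots$ such that every pattern $\xi_{v,h}$ with $|v|=n_i$ uses only nodes of depth less than $n_{i+1}$. Let $W$ be the union of the levels $n_i$. For $v\in W$ and $h$ possible at $v$, let $L_h$ copy a member of $[\xi_{v,h},h]$ on the block of $v$. The blocks are disjoint, and the remaining labels are arbitrary. A labelling that follows this marking at $v$ obeys $\xi$ at $v$, so the statement holds. ∎

## 5. Eliminating the Game Quantifiers

Fix a definable arena $(P,\sqsubseteq)$.

### 5.1 Finite Games

An ideal is a set of finite trees. We first code it by one labelling.

**Lemma 12.** *There are an alphabet $\Gamma$, a definable map $q\mapsto\hat q$ from $P$ to $\Omega=\Gamma^T$, and a definable relation $p\lhd X$ between $P$ and $\Omega$, with the following properties, where $G_X=\{p\in P:p\lhd X\}$.*

1. *Whether $p\lhd X$ depends only on the restriction of $X$ to a finite set $N(p)$.*
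2. *$p\lhd\hat q$ if and only if $p\sqsubseteq q$.*
3. *If $q_0\sqsubseteq q_1\sqsubseteq\cdots$ and $\hat q_n$ converges to $X$, then $G_X$ is the downward closure of the chain.*
4. *Every ideal is of the form $G_X$.*

**Proof.** Take an automaton that accepts $(Y,p,q)$ exactly when $p\sqsubseteq q$. Let $\hat q(v)$ consist of the letter $q(v)$ and the set of states from which the subtree at $v$ of $(Y,\text{blank},q)$ is accepted. We call $\hat q$ the *profile* of $q$.

Let $D$ be the prefix closure of the set of nonblank nodes of $p$, and let $N(p)$ consist of $D$ and its exits. Put $p\lhd X$ if there is a partial run on $N(p)$ that starts in the initial state, reads $Y$, $p$, and the first component of $X$ on $D$, and reaches each exit $v$ in a state belonging to the second component of $X(v)$.

Item 1 is clear. Item 2 holds because $p$ is blank outside $D$. In item 3, these two facts show that $p\lhd X$ if and only if $p\sqsubseteq q_n$ for all large $n$. For item 4, take a chain generating the ideal, and pass by compactness to a subsequence whose profiles converge. ∎

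Fix a goal for which the set
$$S=\{X: G_X\text{ is an ideal belonging to the goal}\}$$
is definable. This is the case if the goal is an MSO formula with the predicate $G$.

Player E wins the game $\mathcal E$ from $p_0$ exactly when $p_0\lhd X$ for some $X\in S$. Player E wins the game $\mathcal A$ from $p_0$ exactly when $S$ contains every $X$ for which $G_X$ is an ideal containing $p_0$. Both conditions are definable, and these one-player games are determined.

Putting a letter in front of a word adds one quantifier, $\forall q\sqsupseteq p_0$ or $\exists q\sqsupseteq p_0$. This preserves definability and determinacy. So all finite words are settled, and $(\mathcal{EA})^\omega$ reduces to $(\mathcal{AE})^\omega$.

### 5.2 Infinite Games

The profiles along a play need not converge, and a limit of profiles need not describe a generic play. We therefore select a closed set of suitable limits. Fix the starting position $p_0$ as an additional parameter.

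**Definition 10 (thick pattern).** A root pattern $f$ is *dense above* a position $p$ if every $q\sqsupseteq p$ has an extension $r$ with $f\subseteq\hat r$. It is *thick* if it is dense above some $p\sqsupseteq p_0$. Let $K$ be the set of labellings all of whose root patterns are thick.

The set $K$ is closed and definable. Density above $p$ is preserved when $p$ is extended or $f$ is restricted.

**Lemma 13.** *Let $f$ be dense above $q\sqsupseteq p_0$.*

1. *For every finite $N\subseteq T$, some root pattern $g\supseteq f$ with $N\subseteq\operatorname{dom}g$ is dense above an extension of $q$. Consequently, every thick pattern is contained in a member of $K$.*
2. *Let $O$ be dense and open in $K\cap[f]$, and let $n\in\mathbb N$. There are a position $q'\sqsupseteq q$ and a root pattern $f'\supseteq f$, defined on the first $n$ levels, such that $f'$ is dense above $q'$, $f'\subseteq\widehat{q'}$, and $K\cap[f']\subseteq O$.*

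**Proof.** 1. Let $g_1,\dots,g_m$ be all extensions of $f$ to a fixed finite prefix-closed set containing $N\cup\operatorname{dom}f$. Suppose that none is dense above an extension of $q$. Then we can successively choose $q\sqsubseteq q_1\sqsubseteq\cdots\sqsubseteq q_m$ so that no extension of $q_i$ has a profile containing $g_i$. No extension of $q_m$ then has a profile containing $f$, a contradiction. Iterating the claim on larger and larger sets $N$ produces a member of $K$.

2\. Take $g$ from item 1, with $N=N(q)$. Some extension of $q$ has a profile containing $g$. By Lemma 12(1, 2), *every* position whose profile contains $g$ then extends $q$.

Since $g$ is thick, $K\cap[g]$ is nonempty, and so contains some $X\in O$. Take a root pattern $f'$ with $g\subseteq f'\subseteq X$, defined on the first $n$ levels, such that $K\cap[f']\subseteq O$. As $X\in K$, the pattern $f'$ is dense above some position $r$. Choose $q'\sqsupseteq r$ with $f'\subseteq\widehat{q'}$. Then $f'$ is dense above $q'$. Moreover $q'\sqsupseteq q$, because the profile of $q'$ contains $g$. ∎

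**Lemma 14.** *If $S$ is comeager in $K$, then E wins the game $(\mathcal{AE})^\omega$ from $p_0$. Otherwise A wins it.*

**Proof.** Suppose that $f$ is dense above the current position and that a set $S'$ is comeager in $K\cap[f]$. We claim that either player can then force an outcome $G_X$ with $X\in S'$.

Choose dense open subsets $O_1,O_2,\dots$ of $K\cap[f]$ whose intersection lies in $S'$, and put $f_0=f$. On the player's $n$th subsequent turn, $f_{n-1}$ is dense above the current position. The player applies Lemma 13(2) to $f_{n-1}$ and $O_n\cap[f_{n-1}]$, obtains $q_n$ and $f_n$, and moves to $q_n$.

The labelling $X=\bigcup_nf_n$ lies in $K$ and in every $O_n$. The profiles $\hat q_n$ converge to $X$, and the positions $q_n$ are cofinal in the play. By Lemma 12(3), the outcome is $G_X$. This proves the claim.

If $S$ is comeager in $K$, player E uses the claim with the empty pattern. Otherwise, Theorem 4(1) gives a root pattern $f$ such that $\Omega\setminus S$ is comeager in the nonempty set $K\cap[f]$. This pattern is thick. Player A moves to a position above which it is dense, and uses the claim with $S'=\Omega\setminus S$. ∎

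**Proof of Theorem 3.** We use induction on the number of game quantifiers. Consider an outermost subformula $\alpha\,G[\rho,p_0].\varphi$. By induction, $\rho$ is equivalent to an MSO formula. It is expressible in MSO that $\rho$ defines an arena containing $p_0$, and we conjoin this condition to the translation.

Replace each atom $G(p)$ in $\varphi$ by the MSO formula for $p\in G_X$. The result has no free predicate and fewer game quantifiers, so it too is equivalent to an MSO formula. Hence $S$ is definable. The winner is now definable by Section 5.1, Lemma 14, and Theorem 4(2). Section 5.1 and Lemma 14 also give determinacy. All constructions are effective, so decidability follows from Theorem 1. ∎

### 5.3 Necessity of the Hypotheses

**Theorem 15.** *The logic becomes undecidable, already with the single quantifier $(\mathcal{AE})^\omega$, after either of the following changes to the definition of an arena:*

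1. *$\sqsubseteq$ is only required to be reflexive;*
2. *positions may be arbitrary labellings.*

**Proof.** 1. Take the configurations of a deterministic Turing machine, with the reflexive closure of its step relation. The goal is that $G$ contains a halting configuration. Player E wins from the initial configuration exactly when the machine halts.

2\. Identify $\mathbb N$ with the leftmost branch. The positions are the functions $g:\mathbb N\to\mathbb N$, coded by the sets $\{0^i1^j:1\le j\le g(i)\}$ and ordered pointwise. The game starts at the zero function. The parameter codes an infinite family of disjoint, finite, nonempty intervals of $\mathbb N$.

Given a position $z$, call $B\subseteq\mathbb N$ *small* if $G$ contains the function that equals $z$ on $B$ and is zero elsewhere. Small sets are closed under finite unions. The goal is the following MSO statement:

> There is a $z$ such that, for every small $B$, there is a small $B'$ for which $B'\setminus B$ meets all but finitely many intervals.

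If the goal holds, applying it $k$ times, starting from the empty set, gives a small set with at least $k$ points in all but finitely many intervals. So the lengths of the intervals tend to infinity.

Conversely, suppose the lengths tend to infinity. Let E add $1$ to every coordinate at each turn, and let $g_0,g_1,\dots$ be the positions that E produces. Put $z(i)=g_k(i)$ if $i$ has offset $k$ in its interval, and $z(i)=0$ outside the intervals. A set is then small exactly when the offsets of its points are bounded. If they are at most $m$ on $B$, let $B'$ consist of the points of offset $m+1$. So the goal holds.

Thus E wins exactly when the lengths tend to infinity. By quantifying over subfamilies, we can express that the gaps between consecutive elements of a subset of $\mathbb N$ are unbounded. MSO over $(\mathbb N,<)$ with this predicate is undecidable (Bojańczyk et al., 2020). ∎

## 6. Two Specific Cases: Environment Assumptions and Infinite-State Domains

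### 6.1 Environment Assumptions

Theorem 4(2) extends to sets that are not closed.

**Proposition 16.** *For all definable $C,S\subseteq\Omega$, the property "$S$ is comeager in $C$" is definable.*

**Proof.** The closure $K$ of $C$ is definable. Since $C$ is dense in $K$, a subset of $C$ is meager in $C$ exactly when it is meager in $K$. Apply Theorem 4(2) to $K$ and $S\cup(\Omega\setminus C)$. ∎

Consider a finite, fully observable planning domain. Its histories form a finitely branching tree, which we code in $T$. A *plan* $\pi$ labels each history with an applicable action. An *environment* $e$ labels each history with a possible outcome for each applicable action.

Let an assumption $\psi(\pi,e)$ and a goal $\varphi(\pi,e)$ be given in MSO, and put $C_\pi=\{e:\psi(\pi,e)\}$. The positions are the root patterns that extend to members of $C_\pi$, ordered by inclusion, and play starts at the empty pattern. Player E wins if every member of $C_\pi$ that contains all patterns of the outcome satisfies $\varphi$. We call $\pi$ an *$\alpha$-solution* if $C_\pi\neq\emptyset$ and E wins the game $\alpha$.

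For $\alpha=(\mathcal{AE})^\omega$, the Banach–Mazur theorem (Kechris, 1995, Theorem 8.33), applied to the closure of $C_\pi$, shows that E wins exactly when $\varphi$ is comeager in $C_\pi$.

**Proposition 17.** *Given a finite domain, MSO formulas $\psi$ and $\varphi$, and a quantifier $\alpha$, it is decidable whether an $\alpha$-solution exists. If one exists, a finite-state one can be computed.*

**Proof.** By Theorem 3, the solutions form an MSO-definable set. Apply Theorem 1. ∎

The goal can compare the actual execution with counterfactual ones. An example is "if some plan reaches the target in $e$, then $\pi$ reaches it in $e$". With the assumption of Example 2, this asks for a plan that is free of regret in almost all environments having an open route.

### 6.2 Infinite-State Domains

Consider a transition system whose configurations are finite trees, each having a successor, and whose reachability relation is given by an MSO formula without parameters. In the *path games* $(\mathcal{AE})^\omega$ and $(\mathcal{EA})^\omega$, the players alternately append nonempty finite paths, starting from a given configuration.

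A *recurrence goal* is an MSO sentence with additional atoms $\mathrm{GF}\,\theta(c,\bar r)$. Here $\theta$ is an MSO formula whose only free variables are $c$ and a tuple $\bar r$ of finite trees. The atom holds on a path $c_0c_1\cdots$ if $\theta(c_n,\bar r)$ holds for infinitely many $n$. The variables $\bar r$ are quantified in the surrounding sentence.

**Proposition 18.** *For these systems and recurrence goals, the winners of the path games $(\mathcal{AE})^\omega$ and $(\mathcal{EA})^\omega$ are computable.*

**Proof.** Use reachability as the preorder. Replace each atom by "every member of $G$ can reach some $c$ with $\theta(c,\bar r)$". By Theorem 3, the resulting game is determined and its winner is computable. We show that the same player wins the path game.

The instances of the atoms define countably many sets $D_1,D_2,\dots$ of configurations. On the $n$th turn, the winner first follows a path to the position prescribed by the winning strategy. The winner then makes one more step, and visits in order each of $D_1,\dots,D_n$ that is still reachable. These extra steps are treated as the beginning of the opponent's move.

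For each $i$, the resulting path either visits $D_i$ infinitely often or reaches a configuration from which $D_i$ is unreachable. So every atom agrees with its replacement. The path generates the same ideal as the simulated play, which proves the claim. ∎

Recurrence goals can say that the label of every node eventually stabilizes, and that the limit tree belongs to a given regular language. Proposition 18 thus decides this property for the generic execution of a ground tree rewriting system, where configurations with no applicable rule are given a self-loop. In contrast, it is undecidable for such systems whether all executions reach a given regular set (Löding, 2002).

## 7. Related Works and Concluding Remarks

We have shown that the whole planning spectrum is definable in MSO on every definable preorder of finite trees, for MSO goals about the ideal of the play.

For single paths, the games were studied by Pistore and Vardi (2007) and by Berwanger, Grädel, and Kreutzer (2003). Varacca and Völzer (2006) relate the infinite game to probability one on finite systems. Carayol and Serre (2020) use category to evaluate strategies in games with Nature. In all these works, the object being quantified is a path. Our markings descend from the $w$-markings of Pistore and Vardi, and from the classical description of comeager sets by agreement with a fixed sequence on infinitely many intervals (see Blass, 2010).

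The closest work is that of Mio et al. (2018). They eliminate the category quantifier over words, over paths of the tree, and over tree labellings for game automata. The question they leave open is the instance $K=\Omega$ of Theorem 4. In that instance types, stability, and Section 5 play no role. They also show that the corresponding measure quantifier leads to undecidability. The Baire property of regular tree languages, which underlies Theorem 4(1), was already known (see Gogacz et al., 2017). Other elimination results concern cardinality quantifiers on trees (Bárány, Kaiser, & Rabinovich, 2010) and letter-by-letter game quantifiers on words (see Kuperberg et al., 2026).

Niwiński, Parys, and Skrzypczak (2023) compute the measure of a regular tree language through its fixed-point definition. Two devices in Section 4.3 are close to theirs: following the joint value of a tuple of approximants, and passing to the least fixed point above a given field. Compactness and Ramsey arguments for infinite chains in automatic relations, related to Lemma 12, appear in the work of To and Libkin (2008) and Bergsträßer et al. (2022), where a single player builds the chain.

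We have not determined the exact complexity of one game when the arena and the goal are given by automata. Another question arises from Theorem 15(2), whose proof uses the full predicate $G$. It would be interesting to know whether infinite positions can be allowed in the game $(\mathcal{AE})^\omega$ when the goal sees only a tree assembled from finite parts of them.
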